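\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Is Recombination Harder to Analyze than SGD?\\
A Short Convergence Proof for FedMR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Model Recombination (FedMR) trains several models at once and
shuffles their layers where FedAvg would average them. Hu et al.\ state an
$O(1/T)$ bound for it on smooth, strongly convex losses, and argue by adapting
the analysis of FedAvg. We give a short, self-contained proof that follows the
classical analysis of stochastic gradient descent. The one additional fact it
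needs is that a random client's gradient at the optimum is uncorrelated with
the model that the client receives. With the standard learning rate and at
least two local steps per round, we obtain the stated bound with its stated
constants, and show that its initial-error term can be deleted. With one local
step, or with an arbitrarily large offset in the learning rate, the printed
inequality is false. For these cases we give counterexamples and prove a
corrected bound by the same argument.
\end{abstract}

\noindent\textbf{Keywords:} Federated Learning, Model Recombination, Non-IID,
Convergence

\section{Introduction}

Federated Learning (FL) trains a model on data that remain with their owners.
In FedAvg~\cite{fedavg}, clients run Stochastic Gradient Descent (SGD) and a
server averages their models after each round. In FedMR, due to Hu et
al.~\cite{fedmr}, the server keeps $K$ models, permutes each layer among them
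after each round, and averages only when training ends.

For $L$-smooth, $\mu$-strongly convex client losses, Theorem~1 of~\cite{fedmr}
asserts that after $T$ iterations, with $E$ iterations per round, the averaged
model satisfies
\begin{equation}\label{eq:target}
\Ex f(\overline w_T)-f^\star\le
\frac{L}{2\mu(T+\gamma)}\Big[\frac{4B}{\mu}+\frac{\mu(\gamma+1)}{2}\Delta_1\Big],
\qquad B=10L\Gamma+4(E-1)^2G^2 .
\end{equation}
Here $G$ bounds the stochastic gradients and $\Gamma$ measures data
heterogeneity. The learning-rate offset $\gamma$ and the initial squared error
$\Delta_1$ are not defined in~\cite{fedmr}. They come from the FedAvg analysis
of Li et al.~\cite{li}, to which the end of the proof is deferred. Li et al.\
take $\gamma=\max\{8\kappa,E\}$ with $\kappa=L/\mu$, while the form
of~\eqref{eq:target} corresponds to $\gamma=\max\{8\kappa,E\}-1$. We call both
values \emph{standard}.

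The FedAvg analysis is designed for local models that start each round at a
common point, which the models of FedMR do not. Adapting it takes a long
decomposition of function values, and one step of the adaptation is invalid
(Section~\ref{sec:motivation}). This raises the question of \emph{whether FedMR
can be analyzed directly, in the same way as a single run of SGD.} We show that
it can. Our contributions are the following.
\begin{itemize}
\item We give a one-page proof of an $O(1/T)$ bound for every $E\ge1$, which
relies on no earlier convergence result.
\item For $E\ge2$ and standard $\gamma$, our bound implies~\eqref{eq:target}
even with the $\Delta_1$ term deleted. It allows partial participation,
distinct initial models, and arbitrary layer permutations.
\item We show that~\eqref{eq:target} is false for $E=1$, and also when $\gamma$
is unrestricted. We prove a corrected inequality that covers both cases.
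\end{itemize}

\section{Related Work}

The relevant work falls into three categories: analyses of averaging, methods
that exchange models, and analyses of single-model SGD.

\emph{Analyses of averaging}, such as those of Stich~\cite{stich} and Li et
al.~\cite{li}, follow the mean of the local models and bound the drift of each
model from it. Khaled et al.~\cite{khaled} measure heterogeneity by the client
gradients at the optimum, and we use the same quantity.

\emph{Model-exchange methods} include federated daisy-chaining~\cite{feddc},
which permutes whole models, and WASH~\cite{wash}, which permutes individual
weights. Li and Lyu~\cite{sfl} analyze a model passed from client to client.
Bhuyan et al.~\cite{bhuyan} treat the random assignment of several models by
appeal to~\cite{li}. The closest works are FedMR~\cite{fedmr} and its relative
FedCross~\cite{fedcross}, which use essentially the same one-step lemma. The
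observation that recombination preserves the sum of squared distances to any
point is due to Hu et al.~\cite{fedmr}. We reprove it in one line.

\emph{Analyses of single-model SGD} supply our tools. The distance recursion
based on strong monotonicity is classical; see Nemirovski et al.~\cite{njls}.
Rakhlin et al.~\cite{rss} use the gradient bound to control the initial
distance. Comparing an iterate with an earlier one, to remove its dependence on
the current sample, is a standard device for Markovian data~\cite{duchi,doan}.
The second-moment estimate in Appendix~\ref{app:rest} is of the kind used by
Nguyen et al.~\cite{nguyen}.

Our contribution is to assemble these tools into a proof for FedMR that
reaches the constants in~\eqref{eq:target}. We know of no earlier argument
for~\eqref{eq:target} other than that of~\cite{fedmr}.

\section{Motivation}\label{sec:motivation}

\textbf{Difficulty with Function Values.}
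The argument of~\cite{fedmr} needs a lower bound on
$\frac1K\sum_k f_k(w^k)-f^\star$ at the start of a round. This quantity is
nonnegative when the $w^k$ coincide, but for distinct models it can be as low
as $-\Gamma$. That leaves a term $\phi\Gamma$, where
$\phi=2\eta_t(1-L\eta_t)\ge\eta_t$ and $\eta_t$ is the learning rate. The last
line in the proof of Lemma~A.1 of~\cite{fedmr} absorbs this term into
$10\eta_t^2L\Gamma$, which is impossible once $\Gamma>0$ and $\eta_t<1/(10L)$.
The missing ingredient is the random matching of models to clients, without
which convergence fails (Section~\ref{sec:examples}).

\medskip\noindent
\textbf{Intuition of Our Proof.}
For a client $c$ and the global optimum $w^\star$, write
\[
\nabla f_c(w)=\big(\nabla f_c(w)-\nabla f_c(w^\star)\big)+\nabla f_c(w^\star).
\]
A step along the negative of the first part pulls $w$ toward $w^\star$,
whichever client is chosen. The second part has mean zero and is independent of
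the dispatched model. It can therefore correlate only with the few steps taken
since dispatch, which costs $O(\eta_t^2)$ per iteration. At no point do two
models need to be compared with each other.

\section{Our Approach}

\subsection{Overview of FedMR}\label{sec:model}

There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$, and
$f=\frac1N\sum_i f_i$. The server holds $K\le N$ models $w_t^1,\dots,w_t^K$
with arbitrary initial values. The iterations $t=1,2,\dots$ are divided in
advance into rounds of at most $E$ consecutive iterations. Each round has three
steps.
\begin{itemize}
\item \textbf{Step 1 (Dispatching).} Model $k$ goes to a client $c^k$ that is
uniformly distributed and independent of the past. The random client list in
Line~3 of Algorithm~1 of~\cite{fedmr} provides this. The clients
$c^1,\dots,c^K$ may depend on one another.
\item \textbf{Step 2 (Local Training).} Iteration $t$ computes
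\[
v_{t+1}^k=w_t^k-\eta_tg_t^k,\qquad \eta_t=\frac{2}{\mu(t+\gamma)},
\]
where $g_t^k$ has mean $\nabla f_{c^k}(w_t^k)$ given the past and the current
clients. Within a round, $w_{t+1}^k=v_{t+1}^k$.
\item \textbf{Step 3 (Recombination).} If iteration $t+1$ opens a new round,
the server chooses a permutation $\pi_\ell$ of $\{1,\dots,K\}$ for each layer
$\ell$ and sets $w_{t+1}^k[\ell]=v_{t+1}^{\pi_\ell(k)}[\ell]$. Here $w[\ell]$
is the block of coordinates in layer $\ell$.
\end{itemize}
The output is $\overline w_T=\frac1K\sum_k w_T^k$, where $T$ opens a round. In
the indexing of~\cite{fedmr}, rounds open at $1$ and at the multiples of $E$,
so $T=nE$ qualifies. If the first round is given a full $E$ steps, take
$T=nE+1$. The factor $1/K$ in $\overline w_T$ and the running index in $\eta_t$
are misprinted in Theorem~1 of~\cite{fedmr}. We follow the appendix of that
paper on both points.

\subsection{Convergence Analysis}

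We use the three assumptions of~\cite{fedmr}.

\begin{assumption}\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
For some $\mu>0$ and all $i,x,y$,
$f_i(x)\ge f_i(y)+\ip{\nabla f_i(y)}{x-y}+\frac\mu2\|x-y\|^2$.
\end{assumption}
\begin{assumption}\label{a3}
For all $k$ and $t\le T$, $\Ex\|g_t^k\|^2\le G^2$ and
$\Ex\|g_t^k-\nabla f_{c^k}(w_t^k)\|^2\le\theta^2$.
\end{assumption}

As in~\cite{li}, we impose Assumption~\ref{a3} only along the iterates, since a
gradient bound on all of $\mathbb R^d$ would contradict strong
convexity~\cite{nguyen}. Let $w^\star$ minimize $f$, and put
$f^\star=f(w^\star)$ and $\Gamma=f^\star-\frac1N\sum_i\min f_i$. We need just
one property of recombination.

\begin{lemma}[Hu et al.~\cite{fedmr}]\label{lem:inv}
For all $t$ and $x$,
$\sum_k\|w_{t+1}^k-x\|^2=\sum_k\|v_{t+1}^k-x\|^2$.
\end{lemma}

\begin{thm}[Convergence of FedMR]\label{thm:main}
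Suppose that Assumptions~\ref{a1}--\ref{a3} hold, $\gamma\ge\max\{3,E-2\}$, and
$T$ opens a round. Put $C=G^2+4(E-1)G\sqrt{2L\Gamma}$. Then
\begin{equation}\label{eq:main}
\Ex f(\overline w_T)-f^\star\le\frac{\max\{\kappa C,\ \gamma G^2\}}{\mu(T+\gamma)}.
\end{equation}
If moreover $E\ge2$ and $\gamma\le8\kappa(E-1)^2$, then
\begin{equation}\label{eq:strong}
\Ex f(\overline w_T)-f^\star\le\frac{L}{2\mu(T+\gamma)}\cdot\frac{4B}{\mu}.
\end{equation}
In particular, \eqref{eq:target} holds for every $E\ge2$ and both standard
values of $\gamma$.
\end{thm}

Appendix~\ref{app:proof} contains the whole proof. Since~\eqref{eq:strong} does
not involve $\Delta_1$, it gives~\eqref{eq:target} however the initial error is
defined.

The lemmas of~\cite{fedmr} require only that $\eta_t\le1/(4L)$ and that the
learning rate drop by at most half over $E-1$ steps. These conditions amount to
$\gamma\ge\max\{8\kappa-1,E-2\}$. The next theorem, proved in
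Appendix~\ref{app:rest}, covers that entire range and includes $E=1$.

\begin{thm}[Remaining Parameters]\label{thm:rest}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and
$\gamma\ge\max\{8\kappa-1,E-2\}$. Let
$\Delta_1=\frac1K\sum_k\Ex\|w_1^k-w^\star\|^2$ and
$\rho=(\gamma+1)/(T+\gamma)\le1$. Put $B'=B$ if $E\ge2$, and $B'=B+\theta^2$ if
$E=1$. Then
\[
\Ex f(\overline w_T)-f^\star\le
\frac{L}{2\mu(T+\gamma)}\Big[\frac{4B'}{\mu}+\rho\,\mu(\gamma+1)\Delta_1\Big].
\]
\end{thm}

For a common initial model, this $\Delta_1$ is the one in~\cite{li}. When
$T\ge\gamma+2$ we have $\rho\le1/2$. Theorem~\ref{thm:rest} then
gives~\eqref{eq:target} itself if $E\ge2$ or if the gradients are exact.

\section{Examples and Discussions}

\subsection{Necessity of the Conditions}\label{sec:examples}

The examples below are one-dimensional and satisfy
Assumptions~\ref{a1}--\ref{a3}.

\medskip\noindent
\textbf{Noise Term for $E=1$.}
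Take $f_i(w)=w^2/2$, $w_1^k=0$, standard $\gamma$, and $g_t^k=w_t^k+\xi_t^k$
with independent uniform signs $\xi_t^k$. The iterates stay in $[-1,1]$, so
$G=2$ is valid. For $E=1$ we have $B=\Delta_1=0$, so the right side
of~\eqref{eq:target} vanishes. For $T\ge2$ the left side is at least
$\eta_{T-1}^2/(2K)>0$. A noise term is therefore necessary.

\medskip\noindent
\textbf{Coefficient of $\Delta_1$.}
Take $f_i(w)=w^2/2$, exact gradients, and $w_1^k=1$, so that
$L=\mu=G=\Delta_1=1$ and $\Gamma=0$. Fix $E$ and $T$, and let
$\gamma\to\infty$. The left side of~\eqref{eq:target} tends to $1/2$ and the
right side to $1/4$. Hence~\eqref{eq:target} cannot hold for all $T$ without an
upper bound on $\gamma$. For $E=1$ and $T=2$ it fails already at the standard
values: it reads $9/32\le2/9$ for $\gamma=7$ and $49/162\le9/40$ for
$\gamma=8$. The example also rules out reading the learning rate as the constant
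$2/(\mu(T+\gamma))$, since the left side would then tend to $e^{-4}/2$ as
$T\to\infty$.

\medskip\noindent
\textbf{Random Matching.}
Take $f_1(w)=(w-2)^2/2$ and $f_2(w)=(w+1)^2$, so that $w^\star=0$. Use exact
gradients and identity permutations, and replace Step~1 by always sending model
$k$ to client $k$. Lemma~\ref{lem:inv} still holds, but the models converge to
$2$ and $-1$, and $\overline w_T\to1/2$. Thus the invariants of recombination
alone cannot imply convergence.

\subsection{Discussions}

\subsubsection{Other Forms of the Algorithm}
The appendix of~\cite{fedmr} takes $N=K$ and indexes the models by client. With
a common initial model and independent uniform layer permutations, that process
is covered by our theorems. Indeed, relabeling our models by their current
clients composes each $\pi_\ell$ with two dispatch permutations, and the
resulting permutations are again independent and uniform.

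Our proofs use only the inequality ``$\le$'' in Lemma~\ref{lem:inv}. Replacing
all models by their mean also satisfies this inequality. Both theorems
therefore apply to the two-stage scheme of~\cite{fedmr} with uniform averaging
in its first stage.

\subsubsection{Limitations}
Like~\eqref{eq:target}, our bounds require strong convexity and bounded
gradient moments, and they do not improve with $K$. They hold for every choice
of layer permutations, so they do not explain the empirical advantage of
recombination over averaging.

\section{Conclusion}

A uniformly chosen model of FedMR obeys the classical distance recursion of
SGD, with one extra term that Cauchy--Schwarz controls. For $E\ge2$ and the
standard learning rate, this gives a short proof of a strengthened form of the
bound of Hu et al. In the cases where the printed bound fails, the same
argument gives a corrected one.

\appendix

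\section{Proof of FedMR Convergence}\label{app:proof}

\subsection{Notations}

Translation commutes with recombination, so we may assume $w^\star=0$. Draw an
index $k$ uniformly from $\{1,\dots,K\}$, independently of the run, and drop
the superscript $k$. Expectations now include this draw. Put
\[
D_t=\Ex\|w_t\|^2,\qquad \zeta=\sqrt{2L\Gamma},\qquad z=\nabla f_c(0),
\]
where $c$ is the client that holds the chosen model in the round under
consideration.

We record three immediate facts. First, adding Assumption~\ref{a2} at $(w,0)$
and at $(0,w)$ gives
\begin{equation}\label{eq:mono}
\ip{\nabla f_i(w)-\nabla f_i(0)}{w}\ge\mu\|w\|^2,
\quad\text{and hence}\quad \ip{\nabla f(w)}{w}\ge\mu\|w\|^2 .
\end{equation}
Second, a gradient step of size $1/L$ from $0$ lowers $f_i$ by at least
$\|\nabla f_i(0)\|^2/(2L)$, so $\|\nabla f_i(0)\|^2\le2L(f_i(0)-\min f_i)$.
Since $c$ is uniform,
\begin{equation}\label{eq:z}
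\Ex z=\nabla f(0)=0,\qquad \Ex\|z\|^2\le\zeta^2 .
\end{equation}
Third, if $\tau\le T$ opens a round, then $c$ is independent of $w_\tau$, so
$\Ex[g_\tau\mid w_\tau]=\nabla f(w_\tau)$. By Jensen's inequality,
\begin{equation}\label{eq:open}
\Ex\|\nabla f(w_\tau)\|^2\le G^2 .
\end{equation}
As $\mu\|w\|\le\|\nabla f(w)\|$ by~\eqref{eq:mono}, taking $\tau=1$ gives
$D_1\le G^2/\mu^2$.

\subsection{Proof of Lemma~\ref{lem:inv}}

\begin{proof}
The left side is $\sum_\ell\sum_k\|v_{t+1}^{\pi_\ell(k)}[\ell]-x[\ell]\|^2$,
and $\pi_\ell$ only reorders the inner sum.
\end{proof}

\subsection{Key Lemma}

\begin{lemma}\label{lem:key}
If $\gamma\ge\max\{3,E-2\}$, then for all $t\le T$,
\[
D_t\le u_t:=\max\Big\{\frac{2C}{\mu^2(t+\gamma)},\
\frac{(\gamma+1)^2D_1}{(t+\gamma)^2}\Big\}.
\]
\end{lemma}

\begin{proof}
The case $t=1$ is clear. Assume the claim for some $t<T$, and let $\tau$ open
the round containing $t$. Then $w_t=w_\tau-\sum_{j=\tau}^{t-1}\eta_jg_j$. The
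sum has at most $E-1$ terms, and each has $\eta_j\le2\eta_t$ because
$t-j\le E-1\le j+\gamma$. Since $z$ has mean zero and is independent of
$w_\tau$, Cauchy--Schwarz gives
\[
-\Ex\ip{z}{w_t}=\sum_{j=\tau}^{t-1}\eta_j\,\Ex\ip{z}{g_j}\le2(E-1)\eta_t\zeta G .
\]
Using Lemma~\ref{lem:inv}, then~\eqref{eq:mono}, and then this estimate, we get
\begin{align}
D_{t+1}&=D_t-2\eta_t\Ex\ip{\nabla f_c(w_t)}{w_t}+\eta_t^2\Ex\|g_t\|^2
\label{eq:expand}\\
&\le(1-2\mu\eta_t)D_t-2\eta_t\Ex\ip{z}{w_t}+\eta_t^2G^2
\ \le\ (1-2\mu\eta_t)D_t+\eta_t^2C.\notag
\end{align}
Write $s=t+\gamma\ge4$. Then $2\mu\eta_t=4/s\le1$ and $\eta_t^2C\le2u_t/s$, so
\begin{equation}\label{eq:induct}
D_{t+1}\le\Big(1-\frac2s\Big)u_t\le\Big(\frac{s}{s+1}\Big)^2u_t\le u_{t+1}.
\end{equation}
This completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $S=T+\gamma$. By convexity, $\Ex f(\overline w_T)\le\Ex f(w_T)$. If
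$D_T\le2C/(\mu^2S)$, smoothness gives
\[
\Ex f(w_T)-f^\star\le\frac L2D_T\le\frac{\kappa C}{\mu S}.
\]
Otherwise $D_T>2C/(\mu^2S)\ge2G^2/(\mu^2S)$, and Lemma~\ref{lem:key} with
$D_1\le G^2/\mu^2$ forces $\sqrt{D_T}\le(\gamma+1)G/(\mu S)$. Strong convexity,
Cauchy--Schwarz and~\eqref{eq:open} then give
\[
\Ex f(w_T)-f^\star\le\Ex\ip{\nabla f(w_T)}{w_T}-\frac\mu2D_T
\le G\sqrt{D_T}-\frac{G^2}{\mu S}\le\frac{\gamma G^2}{\mu S}.
\]
This proves~\eqref{eq:main}.

Now let $E\ge2$ and $H=(E-1)G\ge G$. Then
\begin{equation}\label{eq:CB}
C\le H^2+4\zeta H\le2\zeta^2+3H^2\le5\zeta^2+4H^2=B .
\end{equation}
If $\gamma\le8\kappa(E-1)^2$, then also $\gamma G^2\le8\kappa H^2\le2\kappa B$.
The maximum in~\eqref{eq:main} is thus at most $2\kappa B$, which
is~\eqref{eq:strong}. For $E\ge2$, both standard values of $\gamma$ lie between
$\max\{3,E-2\}$ and $8\kappa(E-1)^2$, because $\kappa\ge1$.
\end{proof}

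\section{Proof for the Remaining Parameters}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:rest}]
We keep the notation of Appendix~\ref{app:proof}, so $\Delta_1=D_1$. Since
$\Ex f(\overline w_T)-f^\star\le\frac L2D_T$, it suffices to show that for
$t\le T$,
\[
D_t\le u'_t:=\max\Big\{\frac{4B'}{\mu^2(t+\gamma)},\
\frac{(\gamma+1)^2D_1}{(t+\gamma)^2}\Big\}.
\]
For $E\ge2$ this follows from Lemma~\ref{lem:key} and~\eqref{eq:CB}.

For $E=1$, every iteration opens a round, so $c$ is independent of $w_t$ and
$\Ex\ip{z}{w_t}=0$. By~\eqref{eq:mono},
$M_t:=\Ex\ip{\nabla f_c(w_t)}{w_t}\ge\mu D_t$. A convex function $h$ with
$L$-Lipschitz gradient satisfies
$\|\nabla h(x)-\nabla h(y)\|^2\le L\ip{\nabla h(x)-\nabla h(y)}{x-y}$ for all
$x,y$ \cite[Theorem~2.1.5]{nesterov}. Together with~\eqref{eq:z}, this gives
\[
\Ex\|g_t\|^2\le\theta^2+2\Ex\|z\|^2+2\Ex\|\nabla f_c(w_t)-z\|^2
\le\theta^2+4L\Gamma+2LM_t\le B'+2LM_t .
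\]
Insert this into~\eqref{eq:expand}. With $s=t+\gamma\ge8\kappa$ we have
$L\eta_t\le1/4$, so
\[
D_{t+1}\le D_t-2\eta_t(1-L\eta_t)M_t+\eta_t^2B'
\le\Big(1-\frac3s\Big)D_t+\frac{u'_t}{s}.
\]
Hence $D_t\le u'_t$ implies $D_{t+1}\le(1-2/s)u'_t\le u'_{t+1}$, as
in~\eqref{eq:induct}. Since $D_1\le u'_1$, the proof is complete.
\end{proof}

\end{document}
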